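# Exact Conic Reformulation for Two-sided Distributionally Robust Chance Constraints with Coupled Inexact Moments, and Its Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A two-sided distributionally robust (DR) chance constraint is known to be equivalent to a second-order cone program (SOCP) when the mean and covariance range independently over a box and a semidefinite interval. This letter lets the two moments vary jointly. For unrestricted support, an exact SOCP is derived when the admissible mean-covariance pairs form the convex hull of finitely many such interval sets, Delage-Ye sets, and Gelbrich balls. Its size is linear in the number of these sets, and it covers every polytope given by its vertices. Three constructions limit further extension. For some polytopes with $O(n^2)$ facets, every exact SOCP has size $2^{\Omega(n)}$. For a moment set defined by linear matrix inequalities, no exact semidefinite program (SDP) exists, although the one-sided constraints have one. For some entrywise covariance intervals, no exact SOCP exists. Finally, for every compact moment set and risk level $\varepsilon$, $N+1$ constraints of one-sided type approximate the two-sided constraint with excess risk at most $\varepsilon^2/((1-\varepsilon)N^2)$.**

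*Index Terms*—**Two-sided chance constraint, distributionally robust optimization, coupled moment uncertainty, conic reformulation, extended formulation.**

## I. Introduction

Distributionally robust (DR) chance constraints protect a power system against forecasting errors whose distribution is only partly known. Most operating limits have two sides. For example, the flow $p_l$ on a line of capacity $\bar p_l$ should satisfy

$$\inf_{\mathbb P\in\mathcal P}\mathbb P(|p_l|\le \bar p_l)\ge 1-\varepsilon \tag{1}$$

where $\mathcal P$ is the ambiguity set and $\varepsilon\in(0,1)$ is the risk level.

Xie and Ahmed [1] reformulate (1) as a second-order cone program (SOCP) when the mean and covariance are known. Yang *et al.* [2] extend this result to a mean in a box and a covariance in an interval of the semidefinite order. For Gaussian errors, Lubin *et al.* [3, Lemma 8] give a separation procedure when the moment set is a product of a set of means and a set of covariances. Both [2] and [3] rely on the product structure, which allows the worst mean and the worst covariance to be found separately. A product set cannot express, for example, that a forecast is biased in one weather regime and volatile in another, but never both.

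More is known for one-sided constraints. El Ghaoui *et al.* [4] treat convex moment sets by semidefinite programming (SDP). SOCPs are available for the Delage-Ye set [5], [6] and for the Gelbrich ball [7].

The two-sided constraint has an additional difficulty. Let the flow have mean $m$ and variance $v$. When $m$ is near zero, (1) bounds $m^2+v$, which is convex in $(m,v)$. When $m$ is near a limit, (1) bounds $\pm m+\sqrt{v(1-\varepsilon)/\varepsilon}$, which is concave. Hence it is not enough to check the extreme points of the moment set, and the search for the worst moments is not a convex problem that can be dualized.

This raises the question of which coupled moment sets admit an exact conic reformulation. Theorem 1 below gives one for a class that contains the sets of [1] and [2], all polytopes, Delage-Ye sets, and Gelbrich balls, and convex hulls of finitely many of these. Theorem 2 proves that a reformulation can be exponentially large or fail to exist, even when the one-sided constraints have small SDPs. Theorem 3 gives an approximation with a sharp error bound for every compact moment set. To the author's knowledge, neither the exact reformulation for this class nor these lower bounds have appeared before.

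## II. Conic Reformulation of Two-sided DR Chance Constraint with Coupled Moments

### A. Exact Reformulation

A *moment set* is a nonempty compact set $\mathcal U$ of pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^K$ and $\Sigma\succeq0$. Its ambiguity set is

$$\mathcal P(\mathcal U)=\{\mathbb P\text{ on }\mathbb R^K:\ (\mathbb E_{\mathbb P}\,\xi,\ \mathrm{Cov}_{\mathbb P}\,\xi)\in\mathcal U\}. \tag{2}$$

As in [2], let $l,a,b,u$ be affine in the decision $x$, and consider

$$\inf_{\mathbb P\in\mathcal P(\mathcal U)}\mathbb P\big(l(x)\le a(x)^{\mathrm T}\xi+b(x)\le u(x)\big)\ge1-\varepsilon. \tag{3}$$

Put $a=a(x)$, $\beta=b(x)-(u(x)+l(x))/2$, and $T=(u(x)-l(x))/2$. The event in (3) becomes $|a^{\mathrm T}\xi+\beta|\le T$. Let $\mathcal F(\mathcal U)$ be the set of all triples $(a,\beta,T)$ for which (3) holds. For a pair $(\mu,\Sigma)$, write

$$m=a^{\mathrm T}\mu+\beta,\qquad v=a^{\mathrm T}\Sigma a,\qquad \sigma=\sqrt v. \tag{4}$$

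Call a moment set $\mathcal V$ *mixture-closed* if the matrices

$$\Gamma=\begin{bmatrix}\Sigma+\mu\mu^{\mathrm T}&\mu\\ \mu^{\mathrm T}&1\end{bmatrix},\qquad(\mu,\Sigma)\in\mathcal V, \tag{5}$$

form a convex set. Such a set will enter the reformulation only through the convex function

$$W(a,\beta)=\max_{(\mu,\Sigma)\in\mathcal V}\sqrt{m^2+v}. \tag{6}$$

Table I lists four examples. There, $\delta=\mu-\hat\mu$, $\hat m=a^{\mathrm T}\hat\mu+\beta$, and $\hat\sigma=\|\hat\Sigma^{1/2}a\|$.

**TABLE I. Mixture-closed Moment Sets**

| Set | Definition | $W(a,\beta)$ |
|---|---|---|
| Single pair | $\mu=\hat\mu$, $\Sigma=\hat\Sigma$ | $\sqrt{\hat m^2+\hat\sigma^2}$ |
| Semidefinite interval | $\mu=\hat\mu$, $\underline\Sigma\preceq\Sigma\preceq\hat\Sigma$ | $\sqrt{\hat m^2+\hat\sigma^2}$ |
| Delage-Ye set ($\hat\Sigma\succ0$, $0\le\gamma_1\le\gamma_2$) | $\delta^{\mathrm T}\hat\Sigma^{-1}\delta\le\gamma_1$, $\Sigma+\delta\delta^{\mathrm T}\preceq\gamma_2\hat\Sigma$ | $\sqrt{(\lvert\hat m\rvert+\sqrt{\gamma_1}\hat\sigma)^2+(\gamma_2-\gamma_1)\hat\sigma^2}$ |
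| Gelbrich ball ($\gamma\ge0$) | $\lVert\delta\rVert^2+\mathrm{tr}\big(\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big)\le\gamma^2$ | $\sqrt{\hat m^2+\hat\sigma^2}+\gamma\lVert a\rVert$ |

For $j=1,\dots,J$, let $\mathcal V_j$ be mixture-closed with function $W_j$. Let $\mathcal M_j\subset\mathbb R^K$ be a nonempty compact set of mean shifts, and let $h_j(a)=\max_{\nu\in\mathcal M_j}a^{\mathrm T}\nu$. Define

$$\mathcal A_j=\{(\mu+\nu,\Sigma):(\mu,\Sigma)\in\mathcal V_j,\ \nu\in\mathcal M_j\},\qquad \mathcal U=\operatorname{conv}\bigcup_{j=1}^J\mathcal A_j. \tag{7}$$

In general, $\mathcal U$ is neither a product set nor mixture-closed.

**Theorem 1:** let $\varepsilon\in(0,1)$ and let $\mathcal U$ be given by (7). Then (3) holds if and only if there are scalars $s_\tau,\beta_{j\tau},z_{j\tau},c_{j\tau},w_{j\tau}$ such that, for all $j=1,\dots,J$ and $\tau\in\{-1,1\}$,

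$$h_j(\tau a)+\tau\beta\le\beta_{j\tau} \tag{8}$$

$$W_j(\tau a,\ \beta_{j\tau}-z_{j\tau})\le\sqrt\varepsilon\,(T-|z_{j\tau}|) \tag{9}$$

$$W_j(\tau a,\ \beta_{j\tau}-c_{j\tau})\le w_{j\tau} \tag{10}$$

$$w_{j\tau}^2\le4s_\tau\Big(T-c_{j\tau}-\frac{s_\tau}{\varepsilon}\Big),\qquad s_\tau\ge0,\qquad T-c_{j\tau}-\frac{s_\tau}{\varepsilon}\ge0. \tag{11}$$

If the convex hull in (7) is omitted, (3) is equivalent to (8) and (9) alone.

*Proof:* given in Appendix A.

Constraint (11) is a rotated second-order cone. Thus (8)-(11) is an SOCP, of size linear in $J$, whenever each $\mathcal V_j$ comes from Table I and each $\mathcal M_j$ is a polytope or an ellipsoid. Two cases deserve mention.

1) Take $J=1$, a semidefinite interval $\mathcal V_1$, and a box $\mathcal M_1$. This is the ambiguity set of [2, Theorem 1].

2) Take single pairs $\mathcal V_j$ and $\mathcal M_j=\{0\}$. Then $\mathcal U$ is an arbitrary polytope with at most $J$ vertices. The SOCP has $J$ cones of dimension $K+1$, together with $O(J)$ three-dimensional cones and linear inequalities.

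### B. Limits of Exact Reformulation

A *lift* describes a set as an affine image of the solution set of finitely many linear equations and linear matrix inequalities (LMIs). The LMIs are its *blocks*, and the sum of their orders is its *size*. A second-order cone of dimension $k$ can be written with $O(k)$ blocks of order two [8]. An *SOCP lift* therefore means a lift with blocks of order at most two. An exact SDP or SOCP reformulation of the generic constraint (3) is a lift of $\mathcal F(\mathcal U)$.

**Theorem 2:** fix $\varepsilon\in(0,1)$.

1) For every $n\ge2$, there is a polytopic moment set $\mathcal U$, with $K=1+n(n+1)/2$ and at most $2n^2$ facets, such that every SOCP lift of $\mathcal F(\mathcal U)$ has size $2^{\Omega(n)}$ and every lift has size $2^{\Omega(n^{2/13})}$. Moreover, for rational $\varepsilon$, it is coNP-hard to check (3) at a given point when $\mathcal U$ is a polytope given by linear inequalities.

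2) For $K=28$, there is a moment set $\mathcal U$ defined by linear equations and LMIs such that $\mathcal F(\mathcal U)$ has no lift.

3) For every $n\ge2$ and $K=8n-2$, there are entrywise bounds such that, for
$$\mathcal U=\{(0,\Sigma):\ \Sigma\succeq0,\ \underline\Sigma_{ik}\le\Sigma_{ik}\le\overline\Sigma_{ik}\ \ \forall i,k\},$$
every lift of $\mathcal F(\mathcal U)$ has a block of order at least $n$. In particular, there is an instance with $K=22$ that has no SOCP lift. Conversely, for every moment set given by entrywise intervals on $\mu$ and $\Sigma$, $\mathcal F(\mathcal U)$ has a lift with blocks of order at most $K+1$.

*Proof:* given in Appendix B.

The bounds on lifts need no complexity assumption. By part 1, the number of vertices in Theorem 1 cannot be replaced by a polynomial in the number of facets. By part 2, the exact reformulation cannot be extended to all moment sets defined by LMIs. By part 3, it is essential that the covariance interval of [2] be read in the semidefinite order, as it is in the proof given there.

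### C. Approximation for General Moment Sets

Let $N\ge1$ be an integer, $\theta=\arcsin\sqrt\varepsilon$, and $\theta_k=(2k/N-1)\theta$. Consider the following constraints, which have the one-sided form studied in [4]:

$$\max_{(\mu,\Sigma)\in\mathcal U}\ (m\sin\theta_k+\sigma\cos\theta_k)\le\sqrt\varepsilon\,T,\qquad k=0,\dots,N. \tag{12}$$

**Theorem 3:** for every moment set $\mathcal U$, (3) implies (12). Conversely, (12) implies that the worst-case violation probability is at most

$$\varepsilon_N=\frac{\varepsilon}{\cos^2(\theta/N)}\le\varepsilon+\frac{\varepsilon^2}{(1-\varepsilon)N^2}. \tag{13}$$

If $\varepsilon_N<1$, some instance of (12) has worst-case violation probability exactly $\varepsilon_N$. If $\mathcal U$ has a lift of size $S$, each constraint in (12) has a lift of size at most $S+K+2$.

*Proof:* given in Appendix C.

The idea of a polyhedral approximation with a guaranteed risk level is taken from the Gaussian analysis in [3]. A safe approximation follows by applying (12) at a slightly smaller risk level.

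For $N=1$, (12) consists of the two one-sided DR chance constraints, and $\varepsilon_1=\varepsilon/(1-\varepsilon)$. In parts 1 and 2 of Theorem 2, the one-sided constraints therefore have small SDPs. The obstruction arises only when both sides are imposed jointly.

## III. Case Study

### A. Setup

The generator, reserve, and line constraints of the optimal power flow model in [2] all have the form (3), so Theorem 1 applies to each of them. The following single-line example is solved in closed form; no network simulation is reported.

Let $K=1$, $a=1$, $\beta=0$, and $\varepsilon=0.1$. One regime has mean $0$ and variance $100$ MW². The other has mean $\bar\mu\in\{10,30\}$ MW and variance $0$. The moment set is the segment between them:

$$\mathcal U=\{(\bar\mu(1-r^2),\ 100r^2):0\le r\le1\}.$$

Four methods are used to compute the smallest capacity $T$:

- M1 imposes the two one-sided constraints over $\mathcal U$.
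- M2 applies [1] at the two endpoints.
- M3 applies [2] to the smallest interval set containing $\mathcal U$.
- M4 applies Theorem 1.

### B. Results

M1 gives $\max_{0\le r\le1}\{\bar\mu(1-r^2)+30r\}$. By (A2), M2 gives $\max\{\sqrt{1000},\bar\mu\}$ and M3 gives $\bar\mu+30$. By Lemma 1, M4 gives the larger of the values of M1 and M2.

**TABLE II. Required Capacity (MW)**

| $\bar\mu$ | M1 | M2 | M3 | M4 (exact) |
|---|---|---|---|---|
| 10 | 30.00 | 31.62 | 40.00 | 31.62 |
| 30 | 37.50 | 31.62 | 60.00 | 37.50 |

For $\bar\mu=10$, M1 is unsafe: the pair $(0,100)$ has worst-case risk $1/9$, which equals the bound $\varepsilon_1$. For $\bar\mu=30$, M2 is unsafe: by the sharp Cantelli inequality, the interior pair $(22.5,25)$ has worst-case risk above $0.23$. M3 is safe, but it requires about 26% and 60% more capacity than necessary.

## IV. Conclusion

The two-sided DR chance constraint has an exact SOCP over convex hulls of finitely many interval sets in the sense of [2], Delage-Ye sets, and Gelbrich balls. The mean and covariance need not vary independently. Other moment sets can force exponential size, require large LMIs, or admit no SDP at all, and Theorem 3 still applies to them. These results do not classify all moment sets. In particular, exact representability over a general joint ellipsoid in $(\mu,\Sigma)$ is not settled here.

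## Appendix A

Put $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$, so that $1+\kappa^2=1/\varepsilon$.

The starting point is the result of [1]; see also [2, (A31)-(A33)]. For a single pair $(\mu,\Sigma)$, (3) holds if and only if there are $y\ge0$ and $0\le z\le T$ with $|m|\le y+z$ and $y^2+v\le\varepsilon(T-z)^2$. Replacing $z$ by $\operatorname{sign}(m)\min\{z,|m|\}$ shows that this condition is equivalent to

$$\rho_\varepsilon(m,\sigma):=\min_{z\in\mathbb R}\Big\{|z|+\sqrt{((m-z)^2+\sigma^2)/\varepsilon}\Big\}\le T. \tag{A1}$$

The function $\rho_\varepsilon$ has two further expressions:

$$\rho_\varepsilon(m,\sigma)=\max_{|p|\le1}\Big\{pm+\sigma\sqrt{1/\varepsilon-p^2}\Big\}=\begin{cases}\sqrt{(m^2+\sigma^2)/\varepsilon}&\kappa|m|\le\sigma\\ |m|+\kappa\sigma&\kappa|m|\ge\sigma.\end{cases} \tag{A2}$$

Indeed, write $pm=pz+p(m-z)$. By the Cauchy-Schwarz inequality, every value in the maximum is at most every value in the minimum. If $\kappa|m|\le\sigma$, equality holds for $z=0$ and $p=m/\sqrt{\varepsilon(m^2+\sigma^2)}$. If $\kappa|m|\ge\sigma$, it holds for $p=\operatorname{sign}(m)$ and $z=m-p\sigma/\kappa$. The case $m=\sigma=0$ is trivial.

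Thus $\rho_\varepsilon$ is even and convex in $m$, and

$$|m|+\kappa\sigma\le\rho_\varepsilon(m,\sigma)\le\sqrt{(m^2+v)/\varepsilon}. \tag{A3}$$

For any moment set, (3) says that $\rho_\varepsilon(m,\sigma)\le T$ at each of its pairs.

The first lemma separates the convex and concave parts of the problem.

**Lemma 1:** let $\mathcal A$ be a moment set and $\mathcal U=\operatorname{conv}\mathcal A$. Then $(a,\beta,T)\in\mathcal F(\mathcal U)$ if and only if $(a,\beta,T)\in\mathcal F(\mathcal A)$ and

$$\tau m+\kappa\sigma\le T\qquad\forall(\mu,\Sigma)\in\mathcal U,\ \tau=\pm1. \tag{A4}$$

*Proof:* necessity follows from (A3). For sufficiency, let $\omega\in\mathcal U$ maximize $\rho_\varepsilon$, and suppose that the maximum exceeds $T$. By (A2) and (A4), $\kappa|m|<\sigma$ at $\omega$. Hence $\varepsilon\rho_\varepsilon^2=m^2+v$ near $\omega$.

Write $\omega$ as a convex combination, with positive weights, of points $\omega_i\in\mathcal A$. Let $(m,v)$ and $(m_i,v_i)$ be the values of (4) at $\omega$ and $\omega_i$. For small $t$ of either sign, $\omega+t(\omega_i-\omega)\in\mathcal U$. Therefore

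$$\big(m+t(m_i-m)\big)^2+v+t(v_i-v)$$

has a local maximum at $t=0$. This forces $m_i=m$, and then $v_i=v$. So $\rho_\varepsilon>T$ at $\omega_i\in\mathcal A$, a contradiction. ∎

The remaining steps use the minimax theorem [9] in the following form. If a continuous function is affine in a variable ranging over a compact convex set and convex in a variable ranging over an interval, then the maximum over the first variable commutes with the infimum over the second. Part 1 of the next lemma is close in spirit to the exactness of the worst-case conditional value-at-risk approximation in [10].

**Lemma 2:** let $\mathcal V$ be mixture-closed.

1) $(a,\beta,T)\in\mathcal F(\mathcal V)$ if and only if $W(a,\beta-z)\le\sqrt\varepsilon(T-|z|)$ for some $z$.

2) For every $s>0$,
$$\max_{\mathcal V}\Big\{m+\frac v{4s}\Big\}=\min_{c\in\mathbb R}\Big\{c+s+\frac{W(a,\beta-c)^2}{4s}\Big\}.$$

*Proof:* the quantity $(m-z)^2+v$ is the quadratic form of $\Gamma$ at $(a,\beta-z)$, so it is linear in $\Gamma$.

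In part 1, sufficiency follows from (A1). For necessity, (A1) gives for each $\Gamma$ a point $z\in[-T,T]$ with

$$f(z,\Gamma):=(m-z)^2+v-\varepsilon(T-|z|)^2\le0.$$

As a function of $z$, $f$ equals $(1-\varepsilon)z^2+2\varepsilon T|z|$ plus an affine term, so it is convex. The minimax theorem gives one $z\in[-T,T]$ that works for all $\Gamma$.

For part 2, note that $m=\min_c\{c+s+(m-c)^2/(4s)\}$. Add $v/(4s)$, maximize over $\Gamma$, and apply the minimax theorem. The resulting function of $c$ is continuous and coercive, so its infimum is attained. ∎

*Proof of Theorem 1, sufficiency:* suppose (8)-(11) hold. By (9), Lemma 2, and evenness in $m$, both $(a,\beta_{j,1},T)$ and $(a,-\beta_{j,-1},T)$ belong to $\mathcal F(\mathcal V_j)$. By (8),

$$-\beta_{j,-1}\le\beta+a^{\mathrm T}\nu\le\beta_{j,1}\qquad\forall\nu\in\mathcal M_j.$$

Convexity in $m$ gives $(a,\beta,T)\in\mathcal F(\mathcal A_j)$ for every $j$. This reduction to two extreme shifts also appears in [3]. It proves sufficiency when the convex hull is omitted.

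By Lemma 1, it remains to prove (A4). Fix $\tau$ and write $s=s_\tau$. If $s>0$, then (8), (10), (11), and Lemma 2 give

$$\tau m+\frac v{4s}+\kappa^2s\le T \tag{A5}$$

on every $\mathcal A_j$. This inequality is affine in $(\mu,\Sigma)$ and does not depend on $j$, so it holds on $\mathcal U$. Since $v/(4s)+\kappa^2s\ge\kappa\sigma$, (A4) follows.

If $s=0$, then $w_{j\tau}=0$. Now (8), (10), and (11) give $v=0$ and $\tau m\le c_{j\tau}\le T$ on each $\mathcal A_j$. The relations $v=0$ and $\tau m\le T$ pass to $\mathcal U$, which gives (A4).

*Proof of Theorem 1, necessity:* suppose (3) holds. Set $\beta_{j\tau}=h_j(\tau a)+\tau\beta$. This value is attained by a shift in $\mathcal M_j$, so $(\tau a,\beta_{j\tau},T)\in\mathcal F(\mathcal V_j)$. Lemma 2 gives (9). This proves necessity when the convex hull is omitted.

Fix $\tau$, and suppose first that $v>0$ somewhere on $\mathcal U$. Following the treatment of one-sided constraints in [4], apply the minimax theorem on $\mathcal U$:

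$$\inf_{s>0}\max_{\mathcal U}\Big\{\tau m+\frac v{4s}+\kappa^2s\Big\}=\max_{\mathcal U}\{\tau m+\kappa\sigma\}\le T.$$

The inner maximum on the left tends to infinity as $s\to0$ and as $s\to\infty$. The infimum is therefore attained at some $s_\tau>0$, and (A5) holds on $\mathcal U$. Part 2 of Lemma 2, applied to $\mathcal V_j$ and $(\tau a,\beta_{j\tau})$, gives $c_{j\tau}$ with

$$c_{j\tau}+\frac{s_\tau}\varepsilon+\frac{W_j(\tau a,\beta_{j\tau}-c_{j\tau})^2}{4s_\tau}\le T.$$

Taking equality in (10) yields (11).

Suppose finally that $v=0$ on $\mathcal U$. Then $a^{\mathrm T}\mu$ is constant on each $\mathcal V_j$, because averaging two matrices $\Gamma$ with different values of $a^{\mathrm T}\mu$ would produce $v>0$. Take $s_\tau=w_{j\tau}=0$ and $c_{j\tau}=\tau a^{\mathrm T}\mu+\beta_{j\tau}$. By (A4), $c_{j\tau}\le T$, so (10) and (11) hold. ∎

*Verification of Table I:* the first two rows are immediate.

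The Delage-Ye constraints, together with $\Gamma\succeq0$, are convex in $\Gamma$. They give

$$m^2+v=\hat m^2+2\hat m\,a^{\mathrm T}\delta+a^{\mathrm T}(\Sigma+\delta\delta^{\mathrm T})a\le\hat m^2+2\sqrt{\gamma_1}\,|\hat m|\hat\sigma+\gamma_2\hat\sigma^2.$$

For $a\ne0$, equality holds at $\delta=\pm\sqrt{\gamma_1}\,\hat\Sigma a/\hat\sigma$, with the sign of $\hat m$, and $\Sigma=\gamma_2\hat\Sigma-\delta\delta^{\mathrm T}\succeq0$. The case $a=0$ is trivial.

By [11], the left side of the Gelbrich constraint is the minimum of $\mathbb E\|\xi-\hat\xi\|^2$ over random vectors with moments $(\mu,\Sigma)$ and $(\hat\mu,\hat\Sigma)$. The ball thus consists of the moment pairs of $\hat\xi+\zeta$, where $\hat\xi$ has moments $(\hat\mu,\hat\Sigma)$ and $\mathbb E\|\zeta\|^2\le\gamma^2$. Mixing joint laws of $(\hat\xi,\zeta)$ preserves both conditions, so the ball is mixture-closed. Minkowski's inequality bounds $W$ by the stated value. Equality holds when $\zeta$ is a suitable multiple of $(a^{\mathrm T}\hat\xi+\beta)a$, or of $a$ if that vector vanishes almost surely. ∎

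## Appendix B

The proof of Theorem 2 places a set with no small lift on a face of a set dual to $\mathcal F(\mathcal U)$. It uses three known results.

**(F1)** Every SOCP lift of the correlation polytope $\operatorname{conv}\{\chi\chi^{\mathrm T}:\chi\in\{0,1\}^n\}$ has size $2^{\Omega(n)}$ [8, Theorem 1]. Every lift of it has size $2^{\Omega(n^{2/13})}$ [12].

**(F2)** Map $[-1,1]^2$ into $\mathbb R^{27}$ by all nonconstant monomials of degree at most six. The convex hull of the image has no lift [13].

**(F3)** Every lift of the cone of univariate sums of squares of degree at most $2n-2$ has a block of order at least $n$ [14, Corollary 4].

The next lemma is standard; compare [15].

**Lemma 3:** if a nonempty set $\mathcal C$ has a lift, then so does $\mathcal C^\sharp=\{(g,t):g^{\mathrm T}w\le t\ \ \forall w\in\mathcal C\}$. The new lift has one extra block of order one, and its other blocks are no larger than the original ones.

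*Proof:* restrict the lifting variable to the affine hull of its feasible set. Compress each block to its range at a relative interior point. This gives $\mathcal C=\{Pz+p_0:A_0+A(z)\succeq0\}$ with a strictly feasible block-diagonal LMI. By conic duality, $(g,t)\in\mathcal C^\sharp$ if and only if some block-diagonal $Y\succeq0$ satisfies $A^*(Y)+P^{\mathrm T}g=0$ and $\langle A_0,Y\rangle+g^{\mathrm T}p_0\le t$. ∎

**Lemma 4:** suppose every pair in $\mathcal U$ satisfies

$$\mu_2=\dots=\mu_K=0,\qquad|\mu_1|\le\varepsilon,\qquad\mu_1^2+\Sigma_{11}\le\varepsilon.$$

Suppose also that the set $\mathcal Z\subseteq\mathcal U$ on which $\mu_1^2+\Sigma_{11}=\varepsilon$ is nonempty. Then every lift of $\mathcal F(\mathcal U)$ yields a lift of

$$\operatorname{conv}\{(\Sigma_{21},\dots,\Sigma_{K1}):(\mu,\Sigma)\in\mathcal Z\} \tag{B1}$$

with blocks as in Lemma 3.

*Proof:* write $q=\sqrt{1/\varepsilon-p^2}$ and define the compact set

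$$\mathcal G=\{(p\mu+qg,\ p):\ |p|\le1,\ (\mu,\Sigma)\in\mathcal U,\ gg^{\mathrm T}\preceq\Sigma\}.$$

Since $\sigma=\max\{a^{\mathrm T}g:gg^{\mathrm T}\preceq\Sigma\}$, (A2) shows that $\mathcal F(\mathcal U)=\mathcal G^\sharp$. By separation,

$$\operatorname{conv}\mathcal G=\{d:((d,-1),0)\in\mathcal F(\mathcal U)^\sharp\}.$$

Lemma 3 therefore gives a lift of $\operatorname{conv}\mathcal G$.

The first coordinate of a point of $\mathcal G$ satisfies

$$p\mu_1+qg_1\le\sqrt{(\mu_1^2+g_1^2)/\varepsilon}\le1.$$

It equals one exactly when $(\mu,\Sigma)\in\mathcal Z$, $g_1^2=\Sigma_{11}$, and $(p,q)=(\mu_1,g_1)/\varepsilon$. In that case the positive semidefinite matrix $\Sigma-gg^{\mathrm T}$ has a zero first diagonal entry, and hence a zero first column. For $2\le i\le K$, coordinate $i$ of the point is then $qg_i=\Sigma_{i1}/\varepsilon$.

Every pair in $\mathcal Z$ produces such a point. Indeed, $\Sigma_{11}\ge\varepsilon-\varepsilon^2>0$, and one can take $p=\mu_1/\varepsilon$ and $g=\Sigma e_1/\sqrt{\Sigma_{11}}$. Thus (B1) is a linear image of the face of $\operatorname{conv}\mathcal G$ on which the first coordinate equals one. ∎

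Parts 1 and 2 share one construction. Let $\mathcal Q\subset\mathbb R^{K-1}$ be compact and convex. Let $t$ and $y$ be affine functions with $y\ge t^2$ on $\mathcal Q$. Choose $\eta>0$ so that $\eta|t(w)|\le\varepsilon$ and $\eta^2(y(w)+\|w\|^2)\le\varepsilon$ on $\mathcal Q$. Put

$$\mathcal U(\mathcal Q)=\left\{\left(\eta\,t(w)e_1,\ \begin{bmatrix}\varepsilon-\eta^2y(w)&\eta w^{\mathrm T}\\ \eta w&I\end{bmatrix}\right):w\in\mathcal Q\right\}. \tag{B2}$$

The matrices are positive semidefinite by the Schur complement, and $\mathcal U(\mathcal Q)$ is affinely isomorphic to $\mathcal Q$. Also, $\mu_1^2+\Sigma_{11}=\varepsilon-\eta^2(y-t^2)$. By Lemma 4, a lift of $\mathcal F(\mathcal U(\mathcal Q))$ yields a lift of

$$\mathcal Q_0=\operatorname{conv}\{w\in\mathcal Q:y(w)=t(w)^2\}, \tag{B3}$$

provided this set is nonempty.

*Proof of part 1:* enforcing integrality with a single square is an idea from the NP-hardness proofs of Pardalos and Vavasis [16] and Matsui [17]. The polytope below follows [17].

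Use coordinates $w_{ij}$ for $1\le i\le j\le n$, and write $w_i=w_{ii}$. Define $\mathcal Q$ by the $2n^2$ linear inequalities

$$0\le w_i\le1,\qquad\max\{0,w_i+w_j-1\}\le w_{ij}\le\min\{w_i,w_j\}\quad(i<j).$$

Set

$$t=\sum_i3^iw_i,\qquad y=\sum_i9^iw_i+2\sum_{i<j}3^{i+j}w_{ij},\qquad d_j=w_j(1-w_j).$$

For $i<j$, the difference $w_iw_j-w_{ij}$ is at most $w_iw_j$ and at most $(1-w_i)(1-w_j)$. Averaging these bounds with weights $1-w_j$ and $w_j$ gives $w_iw_j-w_{ij}\le d_j$. Therefore

$$y-t^2\ge\sum_j3^jd_j\Big(3^j-2\sum_{i=1}^{j-1}3^i\Big)=\sum_j3^{j+1}d_j\ge0. \tag{B4}$$

If $y=t^2$, all $w_i$ are binary. Conversely, binary $w_i$ force $w_{ij}=w_iw_j$ and $y=t^2$. So $\mathcal Q_0$ is the correlation polytope, and (F1) gives both size bounds.

For hardness, take a subset-sum instance with positive integers $b_1,\dots,b_n$ and an integer target $b_0$, where $0\le b_0\le B=\sum_{i=1}^nb_i$. Let $\mathcal Q'=\{w\in\mathcal Q:\sum_{i=1}^nb_iw_i=b_0\}$. This set is nonempty, as one can take $w_i=b_0/B$ and $w_{ij}=w_iw_j$ for $i<j$. Form $\mathcal U(\mathcal Q')$ with a rational $\eta$ of $O(n)$ bits, and increase $\Sigma_{11}$ by $\eta^2/B$. At the test point $(a,\beta,T)=(e_1,0,1)$,

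$$m^2+v=\varepsilon+\eta^2\big(1/B-(y-t^2)\big).$$

Suppose the instance has no solution. Rounding any $w\in\mathcal Q'$ changes $\sum_ib_iw_i$ by at least one, so some $w_j$ is at distance at least $1/B$ from $\{0,1\}$. Then $d_j\ge1/(2B)$, and (B4) gives $y-t^2\ge1/B$. Thus $m^2+v\le\varepsilon$ throughout, and the test point is feasible by (A3).

Suppose the instance has a solution. Then some pair has $m^2+v>\varepsilon$ and $|m|\le\varepsilon$. Hence $v>\varepsilon-\varepsilon^2\ge\kappa^2m^2$. By (A2), $\rho_\varepsilon>1$, so the test point is infeasible. ∎

*Proof of part 2:* take for $\mathcal Q$ a moment relaxation of the square in the sense of Lasserre [18]. It consists of the linear functionals $L$ on polynomials in $(X,Y)$ of degree at most six that satisfy $L(1)=1$ and

$$L(f^2)\ge0\qquad(\deg f\le3) \tag{B5}$$

$$L(X^2f^2)\le L(f^2),\qquad L(Y^2f^2)\le L(f^2)\qquad(\deg f\le2). \tag{B6}$$

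These are LMIs in the 27 values of $L$ on nonconstant monomials. By (B6), $L(g^2)\le1$ for each monomial $g$ of degree at most three. The Cauchy-Schwarz inequality for (B5) then bounds all 27 coordinates by one in absolute value. So $\mathcal Q$ is compact.

Set $t=L(X)$ and $y=L(X^2)$. Then $y-t^2=L((X-t)^2)\ge0$.

Suppose $y=t^2$. Applying (B6) at most twice gives $L((X-t)^2g^2)=0$ for every monomial $g$ of degree at most two. By the Cauchy-Schwarz inequality, $L((X-t)gg')=0$ whenever $\deg g'\le3$. Every monomial of degree at most five is such a product $gg'$. Consequently,

$$L(f)=L(f(t,Y))\qquad(\deg f\le6).$$

Let $f\ge0$ on $[-1,1]^2$, with $\deg f\le6$. Since $|t|\le1$, the polynomial $f(t,Y)$ is nonnegative on $[-1,1]$. By the Markov-Lukács theorem, it equals $f_0+(1-Y^2)f_1$, where $f_0$ and $f_1$ are sums of squares of degrees at most six and four. Hence $L(f)\ge0$ by (B5) and (B6). By separation, $L$ lies in the compact convex hull of the evaluations at points of the square.

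Conversely, each such evaluation belongs to $\mathcal Q$ and satisfies $y=t^2$. So $\mathcal Q_0$ is the set in (F2), and $\mathcal F(\mathcal U(\mathcal Q))$ has no lift. ∎

*Proof of part 3:* let $d=2n-1$ and $r_k=(1,k,\dots,k^{n-1})^{\mathrm T}$ for $k=1,\dots,d$. Choose $\lambda>0$ with $\lambda^2\ge\sum_k\|r_k\|^4$. With $i\le n$ and $k\le d$, define two matrices:

- $B_1$ has the columns $(1,0)$, $(0,e_i)$, and $(1,-r_k)$ in $\mathbb R\times\mathbb R^n$, with $(1,0)$ first.
- $B_2$ has the columns $(e_k,0)$, $(0,e_i)$, and $(\lambda e_k,r_k)$ in $\mathbb R^d\times\mathbb R^n$.

There are $3n+(5n-2)=K$ columns in total. Using equal lower and upper bounds, fix the diagonal blocks of $\Sigma$ at $\varepsilon B_1^{\mathrm T}B_1$ and $\varepsilon B_2^{\mathrm T}B_2$. Then $\Sigma\succeq0$ if and only if its off-diagonal block is $\varepsilon B_1^{\mathrm T}CB_2$ for a matrix $C$ of spectral norm at most one.

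In the off-diagonal block, fix at zero the entries that pair $(1,0)$ with $(0,e_i)$, and those that pair $(0,e_i)$ with $(e_k,0)$. These conditions say that

$$C=\begin{bmatrix}y^{\mathrm T}&0\\0&H\end{bmatrix},\qquad y\in\mathbb R^d,\quad H\in\mathbb R^{n\times n}.$$

For each $k$, also fix at zero the entry that pairs $(1,-r_k)$ with $(\lambda e_k,r_k)$. This says that $\lambda y_k=r_k^{\mathrm T}Hr_k$. Give every remaining entry $\Sigma_{ij}$ the redundant bounds $\pm\sqrt{\Sigma_{ii}\Sigma_{jj}}$. The choice of $\lambda$ ensures $\|y\|\le\|H\|$, so $H$ ranges over all matrices with $\|H\|\le1$.

Here $\mu=0$ and $\Sigma_{11}=\varepsilon$, so Lemma 4 applies with $\mathcal Z=\mathcal U$. The first column of $\Sigma$ contains $\varepsilon y$. After projection, scaling, and translation, a lift of $\mathcal F(\mathcal U)$ therefore yields a lift of

$$\{(r_k^{\mathrm T}(I+H)r_k)_{k\le d}:\|H\|\le1\}=\{(r_k^{\mathrm T}Gr_k)_{k\le d}:0\preceq G\preceq2I\}. \tag{B7}$$

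This set is compact, so homogenizing its lift gives a lift of its conic hull with one more block of order one. A polynomial of degree at most $2n-2$ is determined by its values at $1,\dots,d$. Hence the conic hull of (B7) is linearly isomorphic to the cone in (F3). The original lift must have a block of order at least $n$.

For the converse, apply Theorem 1 with $J=1$. Let $\mathcal M_1$ be the box of means, and let $\mathcal V_1$ consist of the pairs $(0,\Sigma)$ with $\Sigma$ admissible. Then $W_1(a,\beta)=\sqrt{\beta^2+\psi(a)^2}$, where $\psi\ge0$ is the support function of

$$\left\{g:\ \begin{bmatrix}1&g^{\mathrm T}\\g&\Sigma\end{bmatrix}\succeq0\text{ for some }\Sigma\text{ within the entrywise bounds}\right\}.$$

By Lemma 3, the epigraph of $\psi$ has a lift with blocks of order at most $K+1$. This is the familiar SDP for the worst-case variance; see [4]. ∎

## Appendix C

*Proof of Theorem 3:* put $(p_k,q_k)=(\sin\theta_k,\cos\theta_k)/\sqrt\varepsilon$. Then $|p_k|\le1$ and $q_k=\sqrt{1/\varepsilon-p_k^2}$. By (A2), (3) implies (12).

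For the converse, assume $\varepsilon_N<1$, since otherwise there is nothing to prove. The polygonal line through the points $(p_k,q_k)$ runs from $p=-1$ to $p=1$ in the upper half-plane. Each of its points has norm at least $\cos(\theta/N)/\sqrt\varepsilon=1/\sqrt{\varepsilon_N}$. Thus, for every $|p|\le1$, it contains a point $(p,q)$ with $q\ge\sqrt{1/\varepsilon_N-p^2}$. A convex combination of two constraints in (12) gives

$$pm+\sigma\sqrt{1/\varepsilon_N-p^2}\le pm+q\sigma\le T$$

on $\mathcal U$. By (A2), (3) holds at level $\varepsilon_N$. The inequality in (13) follows from $\tan(\theta/N)\le(\tan\theta)/N$ and $\tan^2\theta=\varepsilon/(1-\varepsilon)$.

For sharpness, take $T=1$, $\phi=\theta-\theta/N$, and a single pair with $(m,\sigma)=\sqrt{\varepsilon_N}(\sin\phi,\cos\phi)$. Since $\theta/N\le|\theta_k-\phi|<\pi$ for all $k$, (12) holds. For every $\varepsilon'\in[\varepsilon,\varepsilon_N)$, one has $\sin^2\phi\le\varepsilon'$. The first case of (A2) then gives $\rho_{\varepsilon'}=\sqrt{\varepsilon_N/\varepsilon'}>1$. So the worst-case violation probability is exactly $\varepsilon_N$.

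Finally, constraint $k$ of (12) states that $(a,\beta,T)\in\mathcal C_k^\sharp$, where

$$\mathcal C_k=\{(p_k\mu+q_kg,\ p_k):(\mu,\Sigma)\in\mathcal U,\ gg^{\mathrm T}\preceq\Sigma\}.$$

By the Schur complement, $\mathcal C_k$ has a lift of size $S+K+1$. Lemma 3 gives the bound $S+K+2$. ∎
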